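# A SHORT PROOF OF SHAPIRO'S THEOREMS ON THE OPTIMAL VALUE OF STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Shapiro's formulas for the directional derivative and the limit distribution of the optimal value of a program with continuous data on a compact set. All three of his cases are covered: a fixed feasible set; a convex program with inequality constraints and a Slater point; and a program whose optimal solutions are interior, have unique Lagrange multipliers, and have neighborhoods on which the data are continuously differentiable. The proof uses neither multipliers of the approximating programs nor stability theorems for constraint systems. In each case the perturbations need only be continuous and converge uniformly.

**Keywords:** Stochastic programming, optimal value, Hadamard directional derivative, Lagrange multipliers, delta method, asymptotic distribution.

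## 1. Introduction

When the functions defining an optimization problem are estimated from data, its computed optimal value is a statistic, and one would like to know its limit distribution. Let $S\subset\mathbb R^k$ be compact, let $f=(f_0,\dots,f_r)$ be continuous on $S$, and let the *true* program be

$$
(\mathbf P_f)\qquad
\begin{array}{lll}
\text{minimize} & f_0(x), & x\in S,\\
\text{subject to} & f_i(x)=0, & i=1,\dots,q,\\
& f_i(x)\le 0, & i=q+1,\dots,r.
\end{array}
$$

We assume throughout that it is feasible, and write $\varphi_0$ for its optimal value and $S^*$ for its set of optimal solutions. Replacing $f$ by a random continuous function $\psi_n$ gives an *approximating* program with optimal value $\hat\varphi_n$. The standard example is

$$
f(x)=E\{g(x,\omega)\},\qquad \psi_n(x)=n^{-1}\sum_{j=1}^n g(x,\omega_j), \tag{1.1}
$$

where $\omega_1,\omega_2,\dots$ are independent copies of $\omega$.

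The main result of Shapiro [18] is a Lagrangian formula for the directional derivative of the optimal value, together with the limit law for $\hat\varphi_n$ that follows from it. It is established there by separate arguments for a fixed feasible set, for regular convex programs and for regular smooth programs. The two constrained cases carry the difficulty.

The usual proofs of these two cases begin with a stability analysis. In the convex case one shows that the perturbed programs have solutions and multipliers, that these approach the solutions and multipliers of the true program, and then compares saddle points. In the smooth case one converts uniqueness of the multiplier into a constraint qualification, deduces metric regularity, and shows that metric regularity survives perturbation.

We omit this analysis and write down the feasible points that are needed. In the convex case they lie on one fixed segment, found by a single separation in the true program. In the smooth case one correction formula, obtained from Farkas' lemma and a fixed point, gives both the upper and the lower estimate. The shorter argument also removes two hypotheses of [18]: convexity of the approximating programs in the first case, and convergence in the Lipschitz norm in the second.

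Section 2 sets up the problem and the delta method. Section 3 states the results and relates them to earlier work. The proofs are in the appendix.

Vectors in $\mathbb R^{r+1}$ have coordinates $0,\dots,r$, the unit vectors are $e_0,\dots,e_r$, and $u\cdot v$ is the scalar product. The signs $\le$ and $<$ between vectors are meant coordinatewise.

## 2. General framework

Let $\mathscr X$ be the space of continuous maps $\xi:S\to\mathbb R^{r+1}$ with the sup-norm. Denote by $\bar\varphi(\xi)$ the optimal value of $(\mathbf P_\xi)$, with $\bar\varphi(\xi)=+\infty$ if this program is infeasible. It is convenient to treat the objective and the constraints alike. Put

$$
K=\{u:\ u_0\le0,\ \ u_i=0\ \ (1\le i\le q),\ \ u_i\le 0\ \ (i>q)\},
$$

and write $u\preceq v$ if $u-v\in K$. Since $K$ is a closed convex cone, such inequalities can be chained, added, multiplied by nonnegative numbers and passed to the limit. By compactness of $S$, for every real $c$,

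$$
\bar\varphi(\xi)\le c\quad\Longleftrightarrow\quad \xi(x)\preceq c\,e_0\ \text{ for some }x\in S. \tag{2.1}
$$

Compactness also shows that the set of $\xi$ described by (2.1) is closed. Hence $\bar\varphi$ is Borel measurable.

The function $\bar\varphi$ is called *Hadamard directionally differentiable* at $f$, with derivative $G:\mathscr X\to\mathbb R$, if

$$
\frac{\bar\varphi(f+t_n\zeta_n)-\varphi_0}{t_n}\to G(\zeta)
\qquad\text{whenever } t_n\to0^+ \text{ and } \zeta_n\to\zeta \text{ in }\mathscr X. \tag{2.2}
$$

The passage from (2.2) to a limit distribution is known; see Gill [7], King [11] and [18, theorem 2.1]. Only the following simple form is needed. For completeness we include the usual closed-set proof, as in van der Vaart [22, theorem 18.11].

**THEOREM 2.1** (*delta method*)

Suppose that (2.2) holds. Let $\psi_n$ be random elements of $\mathscr X$, let $\tau_n\to\infty$ be positive numbers, and suppose that $Z_n=\tau_n(\psi_n-f)$ converges in distribution to a random element $Z$ of $\mathscr X$. Then

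$$
\tau_n(\hat\varphi_n-\varphi_0)=G(Z_n)+o_p(1)\xrightarrow{D}G(Z).
$$

The conclusion includes the statement that the approximating program is feasible with probability tending to one.

## 3. Asymptotics of the optimal value

We consider three alternative assumptions. Each concerns the true program only, and each specifies a set $\Lambda(x)$ of Lagrange multipliers at every $x\in S^*$. The objective is given the multiplier one, so that the Lagrangian is $\lambda\cdot f$, and multipliers always satisfy

$$
\lambda_0=1,\qquad \lambda_i\ge0\ \text{ and }\ \lambda_if_i(x)=0,\quad i=q+1,\dots,r. \tag{3.1}
$$

**ASSUMPTION A** (*fixed feasible set*)

There are no constraints other than $x\in S$, that is, $r=0$. Here $\Lambda(x)=\{1\}$.

This case goes back to Danskin [4]. Our treatment of it is the classical one. For versions without continuity see Nguyen, Westerhout and Guo [16] and the references there.

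**ASSUMPTION B** (*convex program*)

There are no equality constraints, the set $S$ and the functions $f_0,\dots,f_r$ are convex, and some $v\in S$ satisfies $f_i(v)<0$ for $i=1,\dots,r$. Here $\Lambda(x)$ consists of those $\lambda$ satisfying (3.1) for which $x$ minimizes $\lambda\cdot f$ over $S$.

The derivative formula in this case originates with Golshtein [8]. The saddle point method is used in [18] and, in later forms, in [15,19,20]. Our lower estimate is the weak duality inequality of that method. For the upper estimate we add one ray to the set that is separated in the classical convex theorem of the alternative (Fan, Glicksberg and Hoffman [5]). The closest precedent we know is the derivation of upper estimates from feasible paths and a linearized dual problem, for differentiable data, in Bonnans and Shapiro [2, section 4.3].

**ASSUMPTION C** (*smooth program*)

Every $x\in S^*$ is an interior point of $S$, the map $f$ is continuously differentiable near $x$, and exactly one $\lambda$ satisfies (3.1) and $\nabla(\lambda\cdot f)(x)=0$. Here $\Lambda(x)$ consists of this vector.

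Formulas of this type are due to Levitin [14], Lempio and Maurer [13] and Gauvin and Dubeau [6]. The proof in [18] rests on the characterization of unique multipliers by Kyparisis [12] and on the stability theorems of Robinson [17] and Cominetti [3]. We use none of these. The device of solving nonlinear constraints by Brouwer's theorem is borrowed from proofs of multiplier rules, in particular that of Halkin [9].

**THEOREM 3.1**

Let $S$ be compact, let $f\in\mathscr X$ define a feasible program, and suppose that one of assumptions A, B, C holds. Then $\bar\varphi$ is Hadamard directionally differentiable at $f$ in the sup-norm, with

$$
G(\zeta)=\min_{x\in S^*}\ \max_{\lambda\in\Lambda(x)}\ \lambda\cdot\zeta(x). \tag{3.2}
$$

Case A is [18, theorem 3.1]. Case B gives [18, theorem 3.4] on restricting (2.2) to sequences for which the components of $f+t_n\zeta_n$ are convex. Case C gives [18, theorem 3.6], because convergence in the Lipschitz norm on the bounded set $S$ implies uniform convergence.

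Combining theorems 2.1 and 3.1, we obtain the limit law. It contains [18, theorems 3.2 and 3.5].

**THEOREM 3.2**

Under the hypotheses of theorem 3.1, let $\psi_n$ be random elements of $\mathscr X$ such that $\tau_n(\psi_n-f)\xrightarrow{D}Z$ in $\mathscr X$, where $\tau_n\to\infty$. Then

$$
\tau_n(\hat\varphi_n-\varphi_0)\xrightarrow{D}\min_{x\in S^*}\ \max_{\lambda\in\Lambda(x)}\ \lambda\cdot Z(x).
$$

We now return to the sample means (1.1) and impose the integrability conditions used in [18]:

(a) $g(x,\cdot)$ is measurable for each $x\in S$;

(b) $E\|g(x,\omega)\|^2<\infty$ for some $x\in S$;

(c) $\|g(x,\omega)-g(y,\omega)\|\le b(\omega)\|x-y\|$ for all $x,y\in S$, where $E\{b(\omega)^2\}<\infty$.

The theorem of Jain and Marcus [10] states that, for a real valued integrand satisfying (a)–(c) on a compact $S\subset\mathbb R^k$, the centered sample means multiplied by $n^{1/2}$ converge in distribution in $C(S)$ to a Gaussian process. Applied to each coordinate, it shows that $n^{1/2}(\psi_n-f)$ is tight in $\mathscr X$. The multivariate Central Limit Theorem then identifies a unique limit: the centered Gaussian process with the covariances of $g$. Theorem 3.2 therefore yields the following.

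**THEOREM 3.3**

Let $f$ and $\psi_n$ be given by (1.1), and suppose that (a)–(c) and the hypotheses of theorem 3.1 hold. If $S^*=\{x_0\}$ and $\Lambda(x_0)=\{\lambda\}$, then

$$
n^{1/2}(\hat\varphi_n-\varphi_0)\xrightarrow{D}N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}\{\lambda\cdot g(x_0,\omega)\}.
$$

Under assumption A this is [18, theorem 3.3]. Under assumption C the conclusion is suggested in [18], subject to verifying convergence in the Lipschitz norm. That verification is a real obstacle: Tian and Royset [21, proposition 3.2] show that for Lipschitz integrands even the law of large numbers can fail in this norm. Theorem 3.3 does not require it. Smoothness is needed only for the expectation $f$, and only near $x_0$.

## Appendix

### *Proof of theorem 2.1*

Put $G_n(\zeta)=\tau_n[\bar\varphi(f+\zeta/\tau_n)-\varphi_0]$, so that $\tau_n(\hat\varphi_n-\varphi_0)=G_n(Z_n)$. By (2.2), $G_{n_j}(\zeta_j)\to G(\zeta)$ whenever $n_j\to\infty$ and $\zeta_j\to\zeta$. Choosing $n_j$ so large that $|G_{n_j}(\zeta_j)-G(\zeta_j)|<1/j$ shows that $G$ is continuous.

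Fix $\epsilon>0$, and let $F_m$ be the closure of the set of $\zeta$ such that $|G_n(\zeta)-G(\zeta)|>\epsilon$ for some $n\ge m$. The sets $F_m$ decrease, and by the preceding paragraph their intersection is empty. The portmanteau inequality for closed sets [1, theorem 2.1] gives

$$
\limsup_{n\to\infty}\operatorname{Prob}\{|G_n(Z_n)-G(Z_n)|>\epsilon\}
\le\limsup_{n\to\infty}\operatorname{Prob}\{Z_n\in F_m\}
\le\operatorname{Prob}\{Z\in F_m\}.
$$

The right side tends to zero as $m\to\infty$. Thus $G_n(Z_n)=G(Z_n)+o_p(1)$, and $G(Z_n)\xrightarrow{D}G(Z)$ by continuity of $G$. □

### *Proof of theorem 3.1*

Subtract a constant from $f_0$ so that $\varphi_0=0$. Then $S^*=\{x\in S: f(x)\preceq0\}$. Given $t_n\to0^+$ and $\zeta_n\to\zeta$, put

$$
c_n=t_n^{-1}\bar\varphi(f+t_n\zeta_n),\qquad M(x)=\max_{\lambda\in\Lambda(x)}\lambda\cdot\zeta(x).
$$

In case B we check below that this maximum exists. We shall prove two estimates for each $\bar x\in S^*$ and all such sequences.

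**(U)** $\limsup c_n\le M(\bar x)$.

**(L)** $\liminf c_n\ge M(\bar x)$, provided that the $c_n$ are finite and there are points $y_n\in S$ with $y_n\to\bar x$ and

$$
f(y_n)+t_n\zeta_n(y_n)\preceq t_nc_ne_0. \tag{1a}
$$

These estimates imply the theorem. By (U), the $c_n$ are eventually bounded above, so by (2.1) points $y_n\in S$ satisfying (1a) exist for large $n$. Take a subsequence along which $c_n$ tends to its lower limit and $y_n$ tends to some $\bar x$. Since $c_n$ is bounded above, (1a) gives $f(\bar x)\preceq0$, that is, $\bar x\in S^*$. Applying (L) to this subsequence and (U) to the whole sequence, we get

$$
M(\bar x)\le\liminf c_n\le\limsup c_n\le\inf_{x\in S^*}M(x)\le M(\bar x),
$$

which proves (2.2) with (3.2).

**Case A.** Since $f(\bar x)=0$ and $f\ge0$ on $S$, we have $c_n\le\zeta_n(\bar x)$, and (1a) gives $c_n\ge\zeta_n(y_n)$. These are (U) and (L).

**Case B.** Now $\preceq$ is the coordinatewise order. For $\lambda\ge0$ every term of $\lambda\cdot f(\bar x)$ is nonpositive, and complementarity in (3.1) says that all of them vanish. Hence $\Lambda(\bar x)$ equals

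$$
\Lambda=\{\lambda\ge0:\ \lambda_0=1,\ \ \lambda\cdot f\ge0\text{ on }S\}.
$$

This set is closed, and it is bounded because $\sum_{i\ge1}\lambda_i|f_i(v)|\le f_0(v)$. We claim that, for $w\in\mathbb R^{r+1}$,

$$
\lambda\cdot w<0\ \text{ for all }\lambda\in\Lambda
\quad\Longrightarrow\quad
f(y)+sw<0\ \text{ for some }y\in S,\ s>0. \tag{2a}
$$

Suppose that the conclusion fails. The inequality is also impossible with $s=0$, since $\varphi_0=0$. So the open convex set

$$
\{u:\ u>f(y)+sw\ \text{ for some }y\in S,\ s\ge0\}
$$

does not contain the origin, and some $\lambda\ne0$ has nonnegative scalar product with all its points. Letting the coordinates of $u$ grow gives $\lambda\ge0$. Letting $u$ decrease to $f(y)+sw$ gives $\lambda\cdot f\ge0$ on $S$ (take $s=0$) and $\lambda\cdot w\ge0$ (let $s\to\infty$). Finally $\lambda_0>0$, since otherwise $\lambda\cdot f(v)<0$. Thus $\lambda/\lambda_0\in\Lambda$ violates the premise, and (2a) is proved. The conclusion of (2a) is false for $w=0$, so $\Lambda$ is nonempty and $M$ is well defined.

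To prove (U), let $c>M(\bar x)$ and apply (2a) to $w=\zeta(\bar x)-ce_0$. For large $n$ the point

$$
x_n=\bar x+(t_n/s)(y-\bar x)
$$

lies in $S$. Convexity and $f(\bar x)\le0$ give $f(x_n)\le(t_n/s)f(y)$. Therefore, for large $n$,

$$
t_n^{-1}f(x_n)+\zeta_n(x_n)-ce_0\ \le\ s^{-1}f(y)+w+o(1)\ <\ 0,
$$

and $c_n\le c$ by (2.1).

To prove (L), multiply (1a) by any $\lambda\in\Lambda$. This gives $c_n\ge\lambda\cdot\zeta_n(y_n)\to\lambda\cdot\zeta(\bar x)$.

**Case C.** Let $\lambda$ be the multiplier at $\bar x$. We shall use only points tending to $\bar x$. For large $n$ these satisfy, in both the true and the perturbed program, every inequality constraint that is inactive at $\bar x$. The multipliers of those constraints vanish, so we may drop their coordinates from all vectors. Then $f(\bar x)=0$. Let $A$ be the Jacobian matrix of $f$ at $\bar x$.

*The linear correction.* We construct a Lipschitz map $d:\mathbb R^{r+1}\to\mathbb R^k$ such that

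$$
u+A\,d(u)\preceq(\lambda\cdot u)\,e_0\qquad\text{for all }u. \tag{3a}
$$

Farkas' lemma says that a vector $a$ belongs to a finitely generated convex cone if $\nu\cdot a\le0$ for every $\nu$ that is nonpositive on the cone. Suppose that $\nu$ is nonpositive on the cone $K+A\mathbb R^k$. Then $A^{\mathsf T}\nu=0$, $\nu_0\ge0$, and $\nu_i\ge0$ for $i>q$. So $(\lambda+\nu)/(1+\nu_0)$ is a multiplier at $\bar x$, and uniqueness forces $\nu=\nu_0\lambda$. Hence the cone contains every vector orthogonal to $\lambda$. In particular, for $i=1,\dots,r$ there are $d_i,d_i'\in\mathbb R^k$ with

$$
(e_i-\lambda_ie_0)+Ad_i\preceq0,\qquad -(e_i-\lambda_ie_0)+Ad_i'\preceq0.
$$

Multiply these by the positive and negative parts $u_i^+$ and $u_i^-$ of $u_i$, and add. The result is (3a), with $d(u)=\sum_{i\ge1}(u_i^+d_i+u_i^-d_i')$.

*The nonlinear correction.* Let $y_n\to\bar x$, and let $w_n\to w$ in $\mathscr X$. We show that, for large $n$, there are $x_n\in S$ and $u_n\in\mathbb R^{r+1}$ with $x_n\to\bar x$, $u_n\to w(\bar x)$ and

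$$
f(x_n)+t_nw_n(x_n)\preceq f(y_n)+t_n(\lambda\cdot u_n)\,e_0. \tag{4a}
$$

On the closed unit ball $B$ centered at $w(\bar x)$, define

$$
T_n(u)=w_n\big(y_n+t_nd(u)\big)+\left[\frac{f(y_n+t_nd(u))-f(y_n)}{t_n}-A\,d(u)\right].
$$

Since $\bar x$ is interior to $S$, this is a well defined continuous map for large $n$. Uniformly on $B$, the first term tends to $w(\bar x)$, and the bracket tends to zero by continuous differentiability of $f$. So $T_n$ eventually maps $B$ into itself. By Brouwer's theorem, a continuous self-map of a closed Euclidean ball has a fixed point. Thus there are $u_n=T_n(u_n)$, and $u_n\to w(\bar x)$. With $x_n=y_n+t_nd(u_n)$, the fixed point equation reads

$$
f(x_n)+t_nw_n(x_n)=f(y_n)+t_n\big(u_n+A\,d(u_n)\big),
$$

and (3a) turns it into (4a).

To prove (U), take $y_n=\bar x$ and $w_n=\zeta_n$ in (4a). By (2.1), $c_n\le\lambda\cdot u_n\to\lambda\cdot\zeta(\bar x)$.

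To prove (L), take the points $y_n$ of (1a), and let $w_n$ be the constant function $-\zeta_n(y_n)$. Then (4a) and (1a) give

$$
f(x_n)\preceq f(y_n)+t_n\zeta_n(y_n)+t_n(\lambda\cdot u_n)e_0\preceq t_n(c_n+\lambda\cdot u_n)\,e_0 .
$$

So $x_n$ is feasible for the true program, whose optimal value is zero. Hence $c_n\ge-\lambda\cdot u_n\to\lambda\cdot\zeta(\bar x)$. □

*Remark.* Brouwer's theorem is needed only for the extension to the sup-norm. In the setting of [18, theorem 3.6], the functions $w_n$ used above have Lipschitz constants bounded by some $\ell$. The Lipschitz constant of $T_n$ on $B$ is then at most $\operatorname{Lip}(d)\,(t_n\ell+\epsilon_n)$, where $\epsilon_n\to0$ bounds the distance from the Jacobian of $f$ to $A$ on a shrinking ball about $\bar x$ containing $y_n+t_nd(B)$. So $T_n$ is eventually a contraction, and the contraction principle supplies $u_n$.

## References

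[1] P. Billingsley, *Convergence of Probability Measures* (Wiley, 1968).

[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, 2000).

[3] R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions, Appl. Math. Optim. 21 (1990) 265–287.

[4] J.M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems* (Springer, 1967).

[5] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957) 617–622.

[6] J. Gauvin and F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Progr. Study 19 (1982) 101–119.

[7] R.D. Gill, Non- and semiparametric maximum likelihood estimators and the von Mises method (Part I), Scand. J. Statist. 16 (1989) 97–124.

[8] E.G. Golshtein, *Theory of Convex Programming*, Transl. Math. Monographs 36 (American Mathematical Society, 1972).

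[9] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229–236.

[10] N.C. Jain and M.B. Marcus, Central limit theorems for $C(S)$-valued random variables, J. Funct. Anal. 19 (1975) 216–231.

[11] A.J. King, Generalized delta theorems for multivalued mappings and measurable selections, Math. Oper. Res. 14 (1989) 720–736.

[12] J. Kyparisis, On uniqueness of Kuhn–Tucker multipliers in nonlinear programming, Math. Progr. 32 (1985) 242–246.

[13] F. Lempio and H. Maurer, Differential stability in infinite-dimensional nonlinear programming, Appl. Math. Optim. 6 (1980) 139–152.

[14] E.S. Levitin, On differential properties of the optimum value of parametric problems of mathematical programming, Sov. Math. Dokl. 15 (1974) 603–608.

[15] P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583–601.

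[16] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153 (2026).

[17] S.M. Robinson, Stability theory for systems of inequalities, part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976) 497–513.

[18] A. Shapiro, Asymptotic analysis of stochastic programs, Ann. Oper. Res. 30 (1991) 169–186.

[19] A. Shapiro, Asymptotics of minimax stochastic programs, Statist. Probab. Lett. 78 (2008) 150–157.

[20] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory* (SIAM, 2009).

[21] L. Tian and J.O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411 (2026).

[22] A.W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).
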